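# Loss of revenue in platform competition with fixed customer loyalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Sood, Kulkarni and Moharir showed that two platforms with loyal customers and freelance workers have a pure Nash equilibrium when they compete for revenue with two prices. We ask how much revenue the best pure equilibrium can be guaranteed to earn, relative to a single platform. We keep their assumptions of fixed loyalty and a high disutility for unmatched customers, and allow $n$ platforms and any common finite price menu. If the highest price is at most $D$ times the lowest, the loss is at most a factor $D^{n-1}$. This is tight, up to a factor independent of $D$, for every duopoly and for almost every vector of loyalties. The exceptions are arithmetic, and are related to coverings of the integers by translates. For three platforms the exponent is $2$ almost everywhere, but lies between $1.40$ and $1.62$ at loyalties $(0.001,0.099,0.9)$. For large $n$, the exponent is $\Omega(n/\log^2 n)$ for all loyalties and $O(n/\log n)$ for some.

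## 1 Introduction and related work

Ride-hailing and similar services are often offered by a few platforms that draw on the same workers. Sood, Kulkarni and Moharir [1] model such a market with two platforms, each of which picks a low or a high price. Users are then allocated so as to maximize their total utility, with each platform serving a fixed share of the customers, called its *loyalty*. They prove that the throughput and revenue games have pure Nash equilibria (NE), and they name loss of efficiency as a direction for further work.

We study how far their existence theorem can be strengthened to the existence of a *good* equilibrium. Our benchmark is a single platform in the same market. The source of the loss is the loyalty constraint. A platform that raises its price keeps the higher margin, while any resulting fall in volume is shared by all platforms. Sellers of identical services therefore behave like sellers of complements.

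Suppose that $n$ platforms choose from $k$ prices whose extremes have ratio $D$, and let $\beta_1$ be the smallest loyalty. We prove the following.

1. Some pure NE loses a factor of at most $\min\{D^{n-1},\beta_1^{-(k-1)}\}$ in revenue. The second bound is exactly tight for all loyalties. For two platforms, the same examples approach the first bound as well.
2. The worst-case loss is at least $\beta_1D^{n-1}$ for almost every loyalty vector. The same holds for equal loyalties if $n\le194$, or if $n+1$ or $2n+1$ is prime.
3. For every loyalty vector with $n$ large, there are markets that lose $D^{\Omega(n/\log^2 n)}$, even in mixed and correlated equilibria.
4. Certain loyalty vectors guarantee an exponent of at most $(1+o(1))n/\ln n$ in every market. Thus "almost every" cannot be dropped from item 2, and item 3 is tight up to one logarithm in the exponent.

To our knowledge, no efficiency bounds were known for this model. The closest results concern Cournot's sellers of perfect complements [2], for whom demand depends on the sum of the prices. Babaioff, Blumrosen and Nisan [3] show that the best equilibrium of two such sellers loses a worst-case factor of $\Theta(\min\{2^k,\sqrt\Delta\})$, where there are $k$ demand levels whose extremes have ratio $\Delta$. Chawla and Roughgarden [4] give tight bounds for pricing in networks, in terms of the range of buyers' values and the number of monopolistic edges. Our upper bounds are analogues of theirs. Here, however, volume is a minimum of separate constraints, so different lower bound constructions are needed, and the exponent depends on multiplicative relations among market shares.

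The potential function we use adapts that of Monderer and Shapley [5] for Cournot oligopoly. We also use Newman's results on coverings of the integers [6, 7], and finite logarithms as studied by Galovich and Stein and by Forcade and Pollington (see [8]).

Sections 2 and 3 set up the game. Section 4 treats the largest possible loss, and Section 5 its dependence on the loyalties. Section 6 discusses throughput, mixed equilibria and open cases, and Section 7 concludes. The theorems are proved in the Appendix.

## 2 Problem setting

There are $n\ge2$ platforms, with fixed loyalties $0<\beta_1\le\dots\le\beta_n$ that sum to $1$. For $A\subseteq[n]=\{1,\dots,n\}$, write $\beta(A)=\sum_{i\in A}\beta_i$, and put $B_j=\beta_1+\dots+\beta_j$. Every platform passes the same fraction $\gamma\in(0,1)$ of each payment to the worker.

### 2.1 Supply and demand

At price $p$, the market has $c(p)$ willing customers and $w(\gamma p)$ willing workers.

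**Assumption 1 (Market).**

- a. The function $c$ is strictly decreasing, $w$ is strictly increasing, and $c(p)=w(\gamma p)$ at a unique price.
- b. The platforms choose from a common menu of $k$ positive prices, at which demand and supply are positive.

We write $D$ for the ratio of the highest menu price to the lowest. A single platform charging $p$ has throughput $m(p)=\min\{c(p),w(\gamma p)\}$. Omitting the common factor $1-\gamma$ throughout, its revenue is $R(p)=p\,m(p)$. Let $R^*$ be the maximum of $R$ over the menu.

### 2.2 Platform's objective

Each platform maximizes its revenue, which is its price times its number of matches. The *price of stability* (PoS) of a market is $R^*$ divided by the largest total revenue of a pure NE. Let $L(\beta,D)$ be the supremum of the PoS over markets with price ratio at most $D$. The *loss exponent* is

$$\kappa(\beta)=\limsup_{D\to\infty}\frac{\ln L(\beta,D)}{\ln D}.$$

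### 2.3 Users' objective

A match at Platform $i$ gives its two users a total utility $u_i=u_i(p_i)>0$. An unmatched worker loses $d_w>0$, and an unmatched customer loses $d_c$.

**Assumption 2 (Disutility of customers).** We have $d_c>u_i/\beta_1$ for all platforms and menu prices.

## 3 Allocation of users

Given prices $\mathbf p=(p_1,\dots,p_n)$, Platform $i$ receives $c_i\ge0$ customers and $w_i\ge0$ workers, and makes $x_i=\min\{c_i,w_i\}$ matches. The allocation maximizes

$$\sum_i\big(u_ix_i-d_w(w_i-x_i)-d_c(c_i-x_i)\big)$$

subject to $c_i=\beta_i\sum_jc_j$ and, for all nonempty $A\subseteq[n]$,

$$\sum_{i\in A}c_i\le c\big(\min_{i\in A}p_i\big),\qquad \sum_{i\in A}w_i\le w\big(\gamma\max_{i\in A}p_i\big).$$

For $n=2$ this is problem (S) of [1].

**Lemma 1.** *The unique optimal allocation is $c_i=w_i=\beta_iT(\mathbf p)$, where*

$$T(\mathbf p)=\min_{\emptyset\ne A\subseteq[n]}\ \min\left\{\frac{c(\min_{i\in A}p_i)}{\beta(A)},\ \frac{w(\gamma\max_{i\in A}p_i)}{\beta(A)}\right\}.\tag{1}$$

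*Proof.* This allocation is feasible and has value $\bar uT$, where $\bar u=\sum_i\beta_iu_i$. Consider any feasible allocation, with $C=\sum_ic_i$. If $C\le T$, its value is at most $\bar uT$, with equality only if $C=T$ and everyone is matched.

If $C>T$, the demand constraints show that the minimum in (1) is attained by the supply term of some set $A$. At least $\beta(A)(C-T)$ customers are then unmatched. The value is at most $\bar uC-d_c\beta_1(C-T)<\bar uT$. ∎

For $n=2$, this is Theorem 1 of [1], where a weaker bound on $d_c$ suffices. We use only formula (1), so our duopoly results also hold under their assumption.

Platform $i$ earns $\beta_ip_iT(\mathbf p)$. Define

$$\Phi(\mathbf p)=T(\mathbf p)\prod_ip_i.$$

**Lemma 2.**

- *(a) We have $T(q,\dots,q)=m(q)$ and $\beta_iT(\mathbf p)\le m(p_i)$.*
- *(b) A unilateral deviation is profitable if and only if it increases $\Phi$.*
- *(c) If Platform $i$ raises its price to $q$, and the total throughput changes from $T$ to $T'$, then*

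$$T'\ge\min\{T,c(q)\}\qquad\text{and}\qquad \frac{T}{T'}\le1+\frac{\beta_iT}{c(q)}.$$

*Proof.* Part (a) is immediate from (1). A deviation multiplies $\Phi$ and the deviator's revenue by the same factor, which gives (b).

In (c), only the demand terms of sets $A\ni i$ can fall. Let $x\le q$ be the new lowest price in such a set. Then $c(x)/\beta(A)\ge c(q)$, and

$$\frac{\beta(A)}{c(x)}=\frac{\beta(A\setminus\{i\})}{c(x)}+\frac{\beta_i}{c(x)}\le\frac1T+\frac{\beta_i}{c(q)}.\qquad∎$$

All our examples have lowest price $1$, with $c(1)=1$ and $w(\gamma p)=p$. They clear at price $1$, and the supply terms in (1) can be ignored. Such a *demand limited* market is specified by strictly decreasing values of $c$ on the menu, which we extend to a strictly decreasing function.

For $\alpha,g>1$, let $M(\alpha,g,k)$ be the demand limited market with

$$c(p)=p^{-\alpha},\qquad\text{menu }\{1,g,\dots,g^{k-1}\}.$$

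In this market a single platform charges $1$, has throughput $1$, and earns $R^*=1$.

## 4 Worst-case loss for revenue competition

### 4.1 Upper bounds

**Theorem 1 (Guaranteed revenue).** *Every market has a pure NE, and*

$$\mathrm{PoS}\le\min\{D^{n-1},\ \beta_1^{-(k-1)}\}.$$

The proof is in Appendix A.

### 4.2 Coarse menus

**Theorem 2 (Escalation to the highest price).** *Fix any loyalties, any $k$, and $\alpha\in(1,2)$. In $M(\alpha,\beta_1^{-2/\alpha},k)$, iterated removal of strictly dominated prices leaves only the profile in which all platforms charge the highest price. Hence $\mathrm{PoS}=D^{\alpha-1}$. As $\alpha\uparrow2$, both the PoS and $D$ tend to $\beta_1^{-(k-1)}$.*

The proof is in Appendix B.

The supremum of the PoS over $k$-price markets is therefore exactly $\beta_1^{-(k-1)}$. In the two-price game of [1], with loyalties $\beta$ and $1-\beta$, it is $1/\min\{\beta,1-\beta\}$. Each additional price multiplies the worst case by this factor again.

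### 4.3 Fine menus

Theorem 2 gives only $\kappa\ge1$. To reach $n-1$, we tune the spacing of the menu so that some platform can always move up one step while the volume falls by only about $1/n$ of a demand step.

For equal loyalties the tuning uses a *logarithm of length $\nu$*. This is a bijection $f:\{1,\dots,\nu\}\to\mathbb Z/\nu\mathbb Z$ with $f(xy)=f(x)+f(y)$ whenever $xy\le\nu$. One exists if $\nu+1$ or $2\nu+1$ is prime and, by published computations, for every $\nu\le194$ [8, Section 5.1].

**Theorem 3 (Tightness of the exponent).** *We have*

$$\beta_1D^{n-1}\le L(\beta,D)\le D^{n-1}\quad\text{for all }D>1,$$

*and hence $\kappa(\beta)=n-1$, in each of the following cases.*

1. *There are two platforms.*
2. *The numbers $\ln\beta(A)$, for $\emptyset\ne A\subsetneq[n]$, are linearly independent over $\mathbb Q$. This holds for Lebesgue almost every loyalty vector.*
3. *The loyalties are equal and a logarithm of length $n$ exists.*

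*For equal loyalties in general, $\kappa=n-o(n)$ as $n\to\infty$.*

The proof is in Appendix C.

## 5 Dependence of the loss on customer loyalty

Let $E$ be a finite nonempty set of integers. Let $\tau_N(E)$ be the least size of a set of integers that meets each of $1+E,\dots,N+E$. By subadditivity,

$$\tau(E):=\lim_{N\to\infty}\frac{\tau_N(E)}N=\inf_N\frac{\tau_N(E)}N,\qquad \frac1{|E|}\le\tau(E)\le1.$$

This is the *covering density* of $E$. We use two results of Newman [6] (see also [7, Sections 3–5]).

- **(N1)** Every $E$ satisfies $\tau(E)\le(1+\ln|E|)/|E|$.
- **(N2)** As $n\to\infty$, there are $n$-element sets $E$ with $\tau(E)\ge(1-o(1))(\ln n)/n$.

### 5.1 Arbitrary loyalties

**Theorem 4 (A loss that no loyalties avoid).** *Put $\alpha_n=n/(17(1+\ln n)^2)$. For every loyalty vector there are markets with arbitrarily large $D$ in which every profile surviving iterated strict dominance has total revenue at most $R^*D^{1-\alpha_n}$. In particular, $\kappa(\beta)\ge\alpha_n-1$.*

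The proof is in Appendix D.

### 5.2 Exceptional loyalties

When the cumulative loyalties are powers of one number, the tuning of Section 4.3 can become impossible. The next theorem shows that no other choice of demand, supply or menu can make up for this.

**Theorem 5 (Loss exponent and covering density).** *Let $E=\{a_1>\dots>a_n=0\}$ be a set of integers, let $b>2$, and define the loyalties by $B_j=b^{-a_j}$. Then*

$$\frac{\ln b}{\tau(E)\ln(b+1)}\ \le\ \kappa(\beta)+1\ \le\ \frac{\ln b}{\tau(E)\ln(b-1)}.$$

*In particular, as $n\to\infty$ there are loyalty vectors with $\kappa(\beta)\le(1+o(1))n/\ln n$.*

The proof is in Appendix E.

For example, the classical set $E=\{0,1,3\}$ has $\tau(E)=2/5$. Indeed, in a set meeting every translate of $E$, gaps between consecutive elements are at most $4$, and a gap of $3$ or $4$ is followed by a gap of $1$. The average gap is thus at most $5/2$, and the residues $0,1\pmod5$ attain this. Taking $b=10$ gives

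$$1.40\le\kappa(0.001,\,0.099,\,0.9)\le1.62.$$

Since $\kappa=2$ at almost every nearby vector, the loss exponent is discontinuous in the loyalties.

## 6 Discussion

### 6.1 Throughput

When platforms compete for throughput, all payoffs are fixed multiples of $T$. A maximizer of $T$ is then a NE, and it serves at least $m^*=\max_pm(p)$ customers.

When they compete for revenue, a maximizer of $\Phi$ has $T\ge m^*/D^n$, by comparison with the constant profiles. In the three cases of Theorem 3 this exponent is best possible. The examples there have $m^*=1$ and equilibrium throughput at most $D^{-\alpha}/\beta_1$, with $\alpha$ arbitrarily close to $n$.

### 6.2 Mixed equilibria

Mixed and correlated equilibria are supported on profiles that survive iterated strict dominance. Theorems 2 and 4 therefore apply to them. Cases 2 and 3 of Theorem 3 concern pure equilibria only, and their menus may have very many prices.

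For $n\ge3$ equal loyalties, dominance still gives an exponent linear in $n$. Consider $M(n/e,e^{e/n},k)$, where $c(g^l)=e^{-l}$. If all prices are at least $g^l$, Lemma 2(c) shows that a move from $g^l$ to $g^{l+1}$ divides $T$ by at most $1+e/n<g$. Only the highest price survives, and the loss is $D^{n/e-1}$.

### 6.3 Open cases

Theorems 4 and 5 leave a gap of order $\log n$ for $\inf_\beta\kappa(\beta)$. We also do not know whether equal loyalties give $\kappa=n-1$ for every $n$. The first case not covered is $n=195$. Finally, our results do not address the price dependent loyalties that are also considered in [1].

## 7 Summary

With fixed customer loyalty, the pure equilibria of [1] continue to exist for any finite menu and any number of platforms, but even the best of them may earn very little. The worst-case loss is exactly $\beta_1^{-(k-1)}$ for $k$ prices. It is of order $D^{n-1}$ for every duopoly and for almost all loyalties. Special loyalties lower the exponent through a covering obstruction, but only by a factor $O(\log^2n)$.

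# Appendix

## A Proof of Theorem 1

Let $\mathbf p$ maximize $\Phi$. It is a NE by Lemma 2(b). If $R(q)=R^*$, then $\Phi(\mathbf p)\ge m(q)q^n$, so for each $i$,

$$p_iT(\mathbf p)\ge R(q)\prod_{j\ne i}\frac q{p_j}.\tag{2}$$

The right side is at least $R^*/D^{n-1}$. Averaging with weights $\beta_i$ gives the first bound.

For the second bound, list the menu as $q_1<\dots<q_k$, and choose $l$ to maximize $R(q_l)\beta_1^{-l}$. Then $R(q_l)\ge\beta_1^{k-1}R^*$, and $R(y)\le\beta_1R(q_l)$ for every menu price $y>q_l$.

Let $\mathbf p$ maximize $\Phi$ among profiles whose prices are all at most $q_l$. Inequality (2) holds with $q=q_l$, so $p_iT(\mathbf p)\ge R(q_l)$ for every $i$. Deviations to prices at most $q_l$ are unprofitable by the choice of $\mathbf p$. By Lemma 2(a), a deviation by Platform $i$ to $y>q_l$ earns at most

$$R(y)\le\beta_1R(q_l)\le\beta_ip_iT(\mathbf p).$$

Thus $\mathbf p$ is a NE with total revenue at least $R(q_l)$. ∎

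## B Proof of Theorem 2

Here $g>1/\beta_1$ and $c(g^l)=\beta_1^{2l}$. Suppose that all prices below $g^l$ have been removed, where $l<k-1$. Let Platform $i$ move from $g^l$ to $g^{l+1}$, changing the throughput from $T$ to $T'$.

1. If another platform charges at least $g^{l+1}$, then $\beta_1T\le c(g^{l+1})$ by Lemma 2(a). Lemma 2(c) gives $T'\ge\beta_1T$.
2. If $i=1$ and all other platforms charge $g^l$, then (1) gives $T=\beta_1^{2l}$ and $T'=\beta_1^{2l+1}$.

In both cases $gT'>T$, so the move is profitable. Hence $g^l$ is strictly dominated for Platform 1. Once it is removed, case 1 always applies to the other platforms, so $g^l$ is strictly dominated for them too.

By induction, only $D=g^{k-1}$ survives. The total revenue is $D^{1-\alpha}$, while $R^*=1$. As $\alpha\uparrow2$ we have $g\downarrow1/\beta_1$, which gives the limits. ∎

## C Proof of Theorem 3

For an ordering $\sigma$ of the platforms, write $C_j=\beta_{\sigma(1)}+\dots+\beta_{\sigma(j)}$.

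**Lemma 3.** *Let $\alpha>1$, $\lambda>0$ and $0<\delta<1/\alpha$. Suppose that, for every ordering, every arc $(y,y+\delta]$ of $\mathbb R/\mathbb Z$ contains one of the points $\lambda\ln C_j$. Put $g=e^{1/(\alpha\lambda)}$. Then in every pure NE of $M(\alpha,g,k)$ some platform charges the highest price $D_0=g^{k-1}$, and $\mathrm{PoS}\ge\beta_1D_0^{\alpha-1}$.*

*Proof.* Take a profile in which no platform charges $D_0$. Order the platforms so that their prices are $g^{l_1}\ge\dots\ge g^{l_n}$. Among the sets whose last member is in position $j$, the first $j$ platforms have the largest total loyalty. Therefore (1) becomes

$$T=\min_j\frac{g^{-\alpha l_j}}{C_j}=e^{-Y/\lambda},\qquad Y=\max_jy_j,\qquad y_j=l_j+\lambda\ln C_j.$$

Some $y_j$ lies in $(Y,Y+\delta]$ modulo $1$. As $y_j\le Y$, it satisfies $y_j\le Y+\delta-1$.

Choose $j$ to minimize $y_j$. Then either $j=1$ or $l_{j-1}>l_j$, because $l_{j-1}=l_j$ would imply $y_{j-1}<y_j$. Raising $l_j$ by one thus preserves the ordering, and it raises $Y$ by at most $\delta$. The deviator's revenue is multiplied by at least

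$$g\,e^{-\delta/\lambda}=g^{1-\alpha\delta}>1,$$

so the profile is not a NE.

In every pure NE, Lemma 2(a) now gives $T\le D_0^{-\alpha}/\beta_1$. The total revenue is at most $D_0T$, and $R^*=1$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1.

*Case 1.* Choose $k$ with $\beta_1^{-(k-1)}<D\le\beta_1^{-k}$. For $\alpha$ close to $2$, the markets of Theorem 2 have price ratio at most $D$. Hence $L(\beta,D)\ge\beta_1^{-(k-1)}\ge\beta_1D$.

For the other cases, consider the following property of $\beta$ and an integer $\nu\ge2$.

> $(*)$ For every $\varepsilon>0$ there are arbitrarily large $\lambda$ such that, for every ordering, each point of some translate of $\{0,1/\nu,\dots,(\nu-1)/\nu\}$ is within $\varepsilon$ of some $\lambda\ln C_j$ modulo $1$.

We claim that $(*)$ implies $L(\beta,D)\ge\beta_1D^{\nu-1}$. Given $\alpha\in(1,\nu)$, choose $\varepsilon$ with $\delta=1/\nu+2\varepsilon<1/\alpha$. Apply Lemma 3 with the largest $k$ such that $D_0\le D$. As $\lambda\to\infty$, we have $g\to1$ and $D_0\to D$. Letting $\alpha\uparrow\nu$ proves the claim.

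To verify $(*)$ we use Kronecker's theorem [9, Theorem 444]. It states that if $\xi_1,\dots,\xi_s$ are linearly independent over $\mathbb Q$, then $(\lambda\xi_1,\dots,\lambda\xi_s)$ enters every nonempty open subset of $(\mathbb R/\mathbb Z)^s$ for arbitrarily large real $\lambda$.

*Case 2.* Choose $\lambda$ so that $\lambda\ln\beta(A)$ is within $\varepsilon$ of $|A|/n$ modulo $1$ for every nonempty proper subset $A$. For $A=[n]$ this holds automatically. In every ordering, $\lambda\ln C_j$ is then within $\varepsilon$ of $j/n$, so $(*)$ holds with $\nu=n$.

If independence fails, then $\prod_{\emptyset\ne A\subsetneq[n]}\beta(A)^{e_A}=1$ for some integers $e_A$, not all zero. Multiply the left side by a power of $\beta([n])$ to make it homogeneous of degree zero. The linear forms $\beta(A)$ are pairwise nonproportional. By unique factorization of polynomials, the resulting rational function is not identically $1$, so it equals $1$ only on a null subset of the simplex. There are countably many choices of $(e_A)$, so independence holds almost everywhere.

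*Case 3.* Here $C_j=j/n$ in every ordering. Let $f$ be a logarithm of length $\nu$, where $2\le\nu\le n$. The numbers $\ln\ell$, for primes $\ell\le\nu$, are linearly independent over $\mathbb Q$. We can therefore make each $\lambda\ln\ell$ arbitrarily close to $f(\ell)/\nu$ modulo $1$.

By prime factorization, $\lambda\ln C_j$ is then arbitrarily close to $f(j)/\nu-\lambda\ln n$ for every $j\le\nu$. Since $f$ is a bijection, $(*)$ holds. Taking $\nu=n$ proves case 3.

For general $n$, let $\nu+1$ be the largest prime not exceeding $n+1$. Then $\kappa\ge\nu-1=n-o(n)$ by the prime number theorem. ∎

## D Proof of Theorem 4

**Lemma 4.** *Let $b>1$ and $\emptyset\ne J\subseteq[n]$. For $j\in J$, let $a_j\ge0$ be an integer with $b^{-a_j}\le B_j$. Put $E=\{a_j:j\in J\}$, and suppose that*

$$g>1+\max_{j\in J}\beta_jb^{a_j+1}.$$

*Then for every $\alpha<\ln b/(\tau(E)\ln g)$ there are markets with arbitrarily large $D$ in which every profile surviving iterated strict dominance has total revenue at most $R^*D^{1-\alpha}$.*

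*Proof.* Let $\{v_1<\dots<v_s\}$ be a smallest set meeting $1+E,\dots,N+E$. Then $s=\tau_N(E)$ and $v_1\ge1$. Put $v_0=0$, and take the demand limited market with menu $\{1,g,\dots,g^s\}$ and $c(g^l)=b^{-v_l}$.

We show by induction on $t=0,\dots,N$ that strictly dominated prices can be removed from the bottom of the platforms' menus until every remaining profile has $T\le b^{-t}$. For $t=0$ no removal is needed.

Assume the statement for some $t<N$. Choose $j\in J$ and $l$ with $v_l=t+1+a_j$. Suppose that a platform $i\le j$ still has a price below $g^l$. Then it also still has $g^l$. Moving from the lower price to $g^l$ multiplies its price by at least $g$. Against any remaining prices of the others, Lemma 2(c) gives

$$\frac T{T'}\le1+\beta_i\,b^{v_l-t}\le1+\beta_jb^{a_j+1}<g.$$

All prices below $g^l$ can thus be removed for Platforms $1,\dots,j$. Afterwards, (1) gives $T\le c(g^l)/B_j\le b^{-t-1}$, which completes the induction.

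Every surviving profile has total revenue at most $Db^{-N}$, while $R^*\ge1$. As $N\to\infty$, we have $D=g^{\tau_N(E)}\to\infty$ and $N\ln b/\ln D\to\ln b/(\tau(E)\ln g)$. The lemma follows. ∎

**Proof of Theorem 4.** Since the loyalties are sorted, $\beta_j/B_j\in[1/n,1]$. By the pigeonhole principle, there is $\delta\in\{1,\frac12,\frac14,\dots\}$ such that the set $J=\{j:\delta/2<\beta_j/B_j\le\delta\}$ satisfies

$$|J|\ge\frac n{1+\log_2n}\ge\frac{n\ln2}{1+\ln n}.$$

Take $b=2$, $a_j=\lceil\log_2(1/B_j)\rceil$ and $g=1+4\delta$. Since $2^{a_j+1}<4/B_j$, the hypotheses of Lemma 4 hold.

If $j<j'$ are in $J$, then $B_j\le B_{j'}-\beta_{j'}<(1-\delta/2)B_{j'}$. Thus $\log_2B_j$ and $\log_2B_{j'}$ differ by more than $\delta/2$. As $2/\delta$ is an integer, at most $2/\delta$ members of $J$ share a value of $a_j$. Hence $|E|\ge\delta|J|/2$.

Using (N1) and $\ln g\le4\delta$, we obtain

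$$\frac{\ln2}{\tau(E)\ln g}\ge\frac{|J|\ln2}{8(1+\ln n)}\ge\frac{(\ln2)^2\,n}{8(1+\ln n)^2}>\alpha_n.$$

Lemma 4 completes the proof. ∎

## E Proof of Theorem 5

Write $\tau=\tau(E)$. For $j>1$ we have $\beta_j\ge(1-1/b)B_j>B_{j-1}$, so the loyalties are sorted.

The lower bound follows from Lemma 4 with $J=[n]$ and $g\downarrow b+1$. The last assertion of the theorem follows from the upper bound by taking $b=n$ and a translate of the set in (N2).

For the upper bound, put $\theta=\log_b(b-1)\in(0,1)$ and fix $\alpha>1/(\theta\tau)$. In particular, $\alpha>1/\theta>1$. We show that every market has $\mathrm{PoS}\le KD^{\alpha-1}$, where $K$ depends only on $\alpha$, $b$ and $E$.

**(i) Normalization.** Let $q$ maximize $p^\alpha m(p)$ over the menu. Choose units so that $q=1$ and $m(1)=1$. Then $m(p)\le p^{-\alpha}$ on the menu. All menu prices are at least $1/D$, so $R^*\le D^{\alpha-1}$. It suffices to find a pure NE whose total revenue is bounded below independently of the market.

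For a menu price $p>1$ we have $w(\gamma p)\ge1>m(p)$, and hence $c(p)=m(p)\le p^{-\alpha}$. For $0<x\le1$, let $P(x)$ be the highest menu price with demand at least $x$. Then $P$ is nonincreasing, and

$$1\le P(x)\le x^{-1/\alpha}.\tag{3}$$

**(ii) Choice of a throughput level.** This step uses Riesz's rising sun argument. For $u\ge0$, put

$$G(u)=\log_bP(b^{-u})-\theta u,\qquad H(u)=\sup_{v\ge u}G(v).$$

Call $u$ *safe* if $H(u)=G(u)$.

The function $G$ is right-continuous, has finitely many jumps, all upward, and has slope $-\theta$ elsewhere. So $H(u)$ is the maximum of $G(u)$ and the values of $G$ at the jumps after $u$. It follows that $H$ is continuous and piecewise linear with slopes $0$ and $-\theta$, and that the slope $-\theta$ occurs only at safe points.

By (3), $H(0)=0$ and $H(U)\le-(\theta-1/\alpha)U$. The safe points of $[0,U]$ thus have measure at least $U-U/(\alpha\theta)$, and

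$$\big|\{u\in[0,U]:u\text{ is not safe}\}\big|\le\frac U{\alpha\theta}.\tag{4}$$

Put $u_0=\log_b(1/\beta_1)/(\alpha-1)$. Since $\alpha\theta\tau>1$, we can fix an integer $N$, independent of the market, such that

$$\tau N>\frac{u_0+N+a_1}{\alpha\theta}.$$

We claim that for some $u\in[u_0,u_0+N)$ all the points $u+a_j$ are safe. Suppose not. For each $\xi\in[0,1)$, consider the integers $v\in[0,N-1+a_1]$ for which $u_0+\xi+v$ is not safe. They meet $t+E$ for $t=0,\dots,N-1$, so there are at least $\tau N$ of them. Integrating over $\xi$ contradicts (4) with $U=u_0+N+a_1$.

Fix such a $u$, and put $T_0=b^{-u}$ and $r_j=P(B_jT_0)$. Then

$$b^{-u_0-N}\le T_0<1,\qquad T_0^{\alpha-1}\le\beta_1.\tag{5}$$

If $y>r_j$ is a menu price, then $c(y)<B_jT_0$ and $P(c(y))=y$. As $u+a_j$ is safe, we have $y\,c(y)^\theta\le r_j(B_jT_0)^\theta$. Equivalently,

$$\frac{y\,c(y)}{B_j}\le r_jT_0\left(\frac{c(y)}{B_jT_0}\right)^{1-\theta}\le r_jT_0\qquad\text{for }y>r_j.\tag{6}$$

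**(iii) A candidate equilibrium.** For $0<x\le1$, define the profile

$$\mathbf r(x)=\big(P(B_1x),\dots,P(B_nx)\big).$$

Its prices are nonincreasing in the index and are at least $1$. Its supply terms in (1) are therefore at least $1$. A set with largest index $j$ has demand term at least $c(P(B_jx))/B_j\ge x$. Hence $T(\mathbf r(x))\ge x$.

Now let $\mathbf p$ be any profile with $T(\mathbf p)=x\le1$. Its $j$ most expensive platforms have total loyalty at least $B_j$. By (1), its $j$th highest price is at most $P(B_jx)$. Consequently $\Phi(\mathbf p)\le\Phi(\mathbf r(x))$.

Let $\mathbf p^*$ maximize $\Phi$ subject to $T\ge T_0$. The profile $\mathbf r(T_0)=(r_1,\dots,r_n)$ is eligible, so

$$\Phi(\mathbf p^*)\ge T_0\prod_ir_i.\tag{7}$$

By the preceding paragraph, we can choose $\mathbf p^*$ so that either $T(\mathbf p^*)>1$, or $\mathbf p^*=\mathbf r(x)$ for some $x\in[T_0,1]$.

We show that in both cases $\mathbf p^*$ is a NE with total revenue at least $T_0$. Let Platform $j$ deviate to a price $y$, giving a profile $\mathbf p'$ with throughput $T'$. If $T'\ge T_0$, the deviation is unprofitable by Lemma 2(b). Assume from now on that $T'<T_0$.

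**(iv) The case $T(\mathbf p^*)>1$.** Every platform satisfies $p_i^*T(\mathbf p^*)\ge1$. This is clear if $p_i^*\ge1$. Otherwise, raising $p_i^*$ to $1$ keeps the throughput at least $1$, by Lemma 2(c). That move is unprofitable by the choice of $\mathbf p^*$, which gives the inequality. In particular, the total revenue is at least $1$.

If $y\le1/T_0$, then $yT'<1$. If $y>1/T_0$, then Lemma 2(a) and (5) give

$$yT'\le\frac{y^{1-\alpha}}{\beta_1}\le\frac{T_0^{\alpha-1}}{\beta_1}\le1.$$

Either way, the deviation is unprofitable.

**(v) The case $\mathbf p^*=\mathbf r(x)$.** Here $1\le p_i^*\le r_i$ for all $i$, and the total revenue is at least $T_0$. By (7), it suffices to prove

$$\Phi(\mathbf p')\le T_0\prod_ir_i.\tag{8}$$

For every menu price $v$,

$$T'\le c(v)/B_j\quad\text{implies}\quad vT'\le r_jT_0.\tag{9}$$

This follows from $T'<T_0$ when $v\le r_j$, and from (6) when $v>r_j$. There are three possibilities.

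1. *Suppose that $j=1$.* Then $T'\le c(y)/B_1$, so (9) gives $yT'\le r_1T_0$.

2. *Suppose that $j>1$ and $y>r_{j-1}$.* Then $y>r_j$ and $c(y)<B_{j-1}T_0\le B_jT_0/b$. Since $b^{\theta-1}=1-1/b\le\beta_j/B_j$, inequality (6) gives
$$yT'\le\frac{y\,c(y)}{\beta_j}\le\frac{B_j}{\beta_j}\,b^{\theta-1}\,r_jT_0\le r_jT_0.$$

3. *Suppose that $j>1$ and $y\le r_{j-1}$.* The lowest price among Platforms $1,\dots,j$ in $\mathbf p'$ is $v=\min\{y,p^*_{j-1}\}$. Hence $T'\le c(v)/B_j$, and (9) gives $vT'\le r_jT_0$. Also $\max\{y,p^*_{j-1}\}\le r_{j-1}$. Therefore
$$y\,p^*_{j-1}\,T'\le r_j\,r_{j-1}\,T_0.$$

In each case, multiplying by the inequalities $p_i^*\le r_i$ for the remaining platforms proves (8).

Thus $\mathbf p^*$ is a NE with total revenue at least $T_0$. By (5), $\mathrm{PoS}\le b^{u_0+N}D^{\alpha-1}$ in every market. Letting $\alpha\downarrow1/(\theta\tau)$ gives $\kappa(\beta)+1\le1/(\theta\tau)$. ∎
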